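\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{The Limits of Aggregate Feedback for Equilibrium Learning in Markov Games with Known Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an aggregative Markov game, $N$ agents with private rewards observe the state and the sum of all actions. Huang, Mu, Chen and Jia showed that, with $S$ states, $A$ actions per agent and horizon $T$, such agents learn an $\epsilon$-coarse correlated equilibrium in $\widetilde O(SAT^5/\epsilon^2)$ episodes. They also showed that predicting continuation values improves their stage-wise bound. We ask how far prediction can go by giving every agent the entire transition kernel, which makes single-agent lower bounds void. For small $\epsilon$, $ST$ above a constant and $N\gtrsim\log A$, we prove that every protocol still needs $\widetilde\Omega(S\min\{N,AT^3/\epsilon^2\})$ episodes. With many agents, the classical lower bound for an unknown kernel thus survives in full, whereas observing joint actions would remove its factor $A$. The term $SN$ is optimal once $N$ exceeds $T^8/\epsilon^4$ by logarithmic factors. For two agents, who can compute all expected continuation values exactly, the optimal number of episodes is $\widetilde\Theta(ST^3/\epsilon^2)$ when $\epsilon$ is small and $A/\log A\gtrsim T^3/\epsilon^2$. The lower bounds allow arbitrary signaling through actions and history-dependent output policies. The upper bounds use signaling.
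\end{abstract}

\section{Introduction}

Markov games (MGs) describe agents who act on a common state while pursuing different objectives. When the agents cannot pool their data, the standard target is a coarse correlated equilibrium (CCE). V-learning and its variants find an $\epsilon$-CCE from bandit feedback in $\widetilde O(SAT^5/\epsilon^2)$ episodes~\cite{jin,song,mao}.

Huang et al.~\cite{huang}, building on~\cite{huang0}, study aggregative Markov games (AMGs), in which each agent knows its own reward function and observes an aggregate of the actions. Their algorithm evaluates the immediate reward of every action but sees a continuation value only for the action played. Its episode bound is again $\widetilde O(SAT^5/\epsilon^2)$. They show that a sufficiently accurate predictor of continuation values removes the factor $\sqrt A$ from the stage-wise error~\cite[Thm.~III.3(iii)]{huang}, and they ask for sharper sample complexity from the aggregative structure. To see how much a predictor could gain, we study the most favorable case. Every agent is given the transition kernel, so only the other agents' rewards are unknown.

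Earlier lower bounds do not cover this case. The single-agent bound $\Omega(SAT^3/\epsilon^2)$~\cite{domingues} rests on an unknown kernel, and an agent who knows its model needs no episodes. Communication complexity also limits learning in games~\cite{conitzer,hartmansour}. For example, two players need $\Omega(A)$ bits to agree on a correlated equilibrium (CE) of accuracy $1/(24A^3)$~\cite{ganor}; see also~\cite{ko}. Those lower bounds concern stronger solution concepts in static games. Support bounds~\cite{klein,soleymani} limit the empirical distribution of play, but not an arbitrary output. In the other direction, optimistic learning converges at the faster rate $\widetilde O(1/\epsilon)$ when agents receive exact expected payoffs~\cite{maofast}.

We obtain three results for known kernels. The first two assume that $\epsilon$ is below an absolute constant.
\begin{itemize}
\item If $N\gtrsim\log A$ and $ST$ exceeds a constant, then $\widetilde\Omega(S\min\{N,AT^3/\epsilon^2\})$ episodes are necessary (Theorem~\ref{thm:many}). With many agents, no knowledge of the dynamics can therefore improve the bound of~\cite{huang} by more than $T^2$ and logarithms. The main tool is a direct product theorem for two parties who both communicate and query a noisy oracle on inputs of their choice.

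\item Two agents need $\widetilde\Omega(ST^3/\epsilon^2)$ episodes if $A/\log A\gtrsim T^3/\epsilon^2$ (Theorem~\ref{thm:two}), although their continuation predictions are exact. So no forecast of the aggregate can accelerate the rate $1/\epsilon^2$ while keeping the dependence on $A$ logarithmic.

\item The second bound is tight up to logarithms. So is the first when $T^8/\epsilon^4\lesssim N\lesssim AT^3/\epsilon^2$, again ignoring logarithms (Theorem~\ref{thm:upper}). If joint actions are observed, $\widetilde O(ST^3/\epsilon^2)$ episodes suffice for every $N$. The factor $A$ in the first bound is thus a cost of observing only the aggregate.
\end{itemize}

Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:many} and~\ref{sec:two} present the lower bounds, Section~\ref{sec:upper} presents the upper bounds, and Section~\ref{sec:conclusion} lists what remains open. Complete proofs are in the appendices.

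\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Aggregative Markov game.}
We use the model of~\cite{huang} with additive aggregation. There are $N\ge2$ agents, $T\ge3$ steps, $S\ge4$ states and a fixed initial state. In every state, every agent has the action set $\mathcal A=\{0,\dots,A-1\}$, where $A\ge2$. A joint action $\bm a$ has aggregate $d=\sum_ia_i$, and $d_{-i}=d-a_i$. At step $t$ in state $s$, agent $i$ receives $r_i^t(s,a_i,d_{-i})\in[0,1]$, and the next state is drawn from $p^t(\cdot\mid s,\bm a)$. As in~\cite{huang}, the kernel $p$ is unrestricted.

We call $p$ \emph{aggregate-determined} if, for every $i$, it depends on $\bm a$ only through $(a_i,d_{-i})$. An agent who knows such a kernel can compute from $d$ the expected continuation value of each of its actions. Kernels that depend only on $d$ are aggregate-determined, and so is every kernel when $N=2$.

\smallskip
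\noindent\textbf{Protocol.}
All agents know $p$ and share a random seed $\omega$, which includes any private coins. Only agent $i$ knows $r_i$. The \emph{public history} consists of the states and aggregates seen so far. During $K$ learning episodes, the action of agent $i$ is an arbitrary function of $p$, $r_i$, $\omega$ and the public history. These data also determine its own past actions and rewards. Computation is unrestricted.

\smallskip
\noindent\textbf{Output policy.}
The output $\bar{\bm\pi}$ is a rule of the same kind for one further episode, which may also use a fresh shared seed $z$. It may be non-Markov, and it may use the aggregates to detect and punish deviations. No agent needs to know another agent's part of it. The algorithms of~\cite{huang,jin}, with their output policies, are protocols in this sense.

\smallskip
\noindent\textbf{Equilibrium and sample complexity.}
The policy $\bar{\bm\pi}$ is an \emph{$\epsilon$-CCE} if no agent can raise its expected total reward by more than $\epsilon$ by switching to a policy independent of $z$.

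\begin{definition}
$K^\star=K^\star(N,S,A,T,\epsilon)$ is the least $K$ for which some protocol outputs an $\epsilon$-CCE with probability at least $2/3$ in every AMG with these parameters.
\end{definition}

Our lower bounds use only Markov deviations. These are mixtures of strategy modifications that ignore the recommendation, so the lower bounds also hold for the CE of~\cite{huang}.

\smallskip
\noindent\textbf{Notation.}
Throughout, $\epsilon\in(0,1]$ and $\iota=\log(6NSAT^2/\epsilon)$. Tildes hide powers of $\iota$. The letters $c$ and $C$ denote small and large positive absolute constants.

Both hard games use $L=\lfloor(T-1)/2\rfloor$. They have a start state, two absorbing states $\oplus$ and $\ominus$, and $S-3$ \emph{live} states. A \emph{cell} is a pair $u=(t,s)$ with $2\le t\le L+1$ and $s$ live. The number of cells is $U=L(S-3)\ge ST/16$. Steps $L+2,\dots,2L+1$ are the \emph{payout steps}, and the state is frozen from step $L+2$ on. Unspecified rewards are zero.

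\section{Lower Bound for Many Agents}\label{sec:many}

\subsection{Construction Ideas}

A known kernel can imitate an unknown one by reading its parameter from the actions of other agents. We give two teams of agents private preferences that spell out codewords. The kernel decodes these words and combines them into the best action of a further agent. The code absorbs the errors that an approximate equilibrium permits. The combining function is a two-source extractor in the sense of Chor and Goldreich~\cite{chor}, so the aggregates reveal little about its value. The waiting phase is borrowed from~\cite{domingues}.

The main difficulty is that the teams need not follow their preferences while learning. They can feed any words to the kernel and use it as a computing device.

\subsection{Game Description}

Agent $N$ is the \emph{receiver}. There are two teams of $n_0=\lfloor(N-1)/2\rfloor$ \emph{senders} each, and possibly one idle agent. Let $n=\lfloor n_0/8\rfloor$ and $M=200nA$. If $N\ge C\log A$, then
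\begin{equation}\label{eq:size}
n\ge160,\qquad M\le2^{n/2},
\end{equation}
which we assume in this section. The Gilbert--Varshamov bound gives a code $\mathcal C\subset\{0,1\}^{n_0}$ with $2^n$ words and pairwise Hamming distances above $n_0/4$.

\begin{lemma}[Combining function]\label{lem:color}
There is a map $f:\mathcal C^2\to\mathcal A$ such that
\[
\sum_{x,y}\alpha(x)\beta(y)\mathbf1\{f(x,y)=a\}\le\frac{1.2}{A}
\]
for all $a\in\mathcal A$ and all $\alpha,\beta:\mathcal C\to[0,1/M]$ of total mass at most one.
\end{lemma}

\noindent\textbf{Transitions.}
From the start state at step $t\le L$, the game moves to a uniformly random live state with probability $1/(L+1-t)$ and otherwise waits. It therefore enters exactly one cell, chosen uniformly and independently of all actions. There the kernel decodes the two teams' action profiles to nearest codewords $x$ and $y$. It moves to $\oplus$ with probability $(1+\Delta h)/2$ and otherwise to $\ominus$, where
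\[
h=\mathbf1\{a_N=f(x,y)\},\qquad \Delta=200\epsilon/L.
\]

\noindent\textbf{Rewards.}
An instance assigns codewords $X_u,Y_u$ to every cell $u$. At $u$, the $j$th sender of the first team earns $1$ for playing the $j$th bit of $X_u$. The second team is paid likewise with $Y_u$. The receiver earns $1$ whenever it plays $0$ in the start state, and $1$ in each payout step spent in $\oplus$. The kernel and the receiver's reward are the same in all instances.

\subsection{Theoretical Results}

Consider the following \emph{guessing problem}. Alice holds $X$ and Bob holds $Y$, which are independent and uniform on $\mathcal C^U$. They follow a deterministic protocol with a fixed schedule of $B$ message bits and $K$ oracle calls. In a call, Alice chooses $x\in\mathcal C$ and Bob chooses $y\in\mathcal C$, each from their own input and the transcript, and the transcript determines some $a\in\mathcal A$. The oracle appends to the transcript a fresh random sign $\xi\in\{\pm1\}$ with mean $\Delta\mathbf1\{f(x,y)=a\}$. The final transcript determines a guess of $f(X_u,Y_u)$ for every $u$.

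\begin{proposition}[Direct product bound]\label{prop:dp}
Let $\gamma=1/240$ and $0<\Delta\le1$. Suppose that
\begin{equation}\label{eq:budget}
B+K\log_2(4M^2)\le\gamma nU,\qquad 7K\Delta^2\le\gamma AU.
\end{equation}
Then the probability that at least $0.9U$ guesses are right is at most $(e^{-U/480}+0.93^U+2^{1-U})^{1/2}$.
\end{proposition}

\textit{Proof sketch:}
A call with a predictable argument can be replaced by a short message. By Lemma~\ref{lem:color}, any other call has probability $O(1/A)$ of being a hit, meaning $f(x,y)=a$, as long as the inputs look independent. The oracle's answers destroy this independence. We restore it by exposing the arguments of each such hit with probability $\Delta^2$. This small risk cancels the second moment of the likelihood ratio, so the unexposed answers can be treated as fair coins.\done

\begin{theorem}[Many agents]\label{thm:many}
If $\epsilon\le c$, $ST\ge C$ and $N\ge C\log A$, then
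\[
K^\star+1\ge cS\min\left\{\frac{N}{\log(NA)},\ \frac{AT^3}{\epsilon^2}\right\}.
\]
\end{theorem}

Appendix~\ref{app:many} proves these three statements. The theorem includes binary actions, and its hard instances all share one kernel.

\section{Lower Bound under Exact Prediction}\label{sec:two}

\subsection{Construction Ideas}

With two agents, continuation prediction is exact and the only obstacle is communication. To obtain the factor $T^3$, we need small incentives to add up over many steps. An output policy could try to prevent this by punishing the first deviation. We therefore make punishment itself expensive to learn. The agents play a sparse random zero-sum game and also receive small private bonuses that are never paid together. Without much communication, their two best-response values sum to more than the largest possible total reward.

\subsection{Game Description}

Random sign matrices are standard in support bounds~\cite{klein,soleymani}. We need a sparse version.

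\begin{lemma}[Sparse matrix]\label{lem:matrix}
Let $\theta\in(0,1]$, and let $m\ge1/\theta$ and $n\ge2$ be integers with $n\ge Cm\log n$. Put $\rho=\sqrt{\theta/m}$. There is a matrix $H\in\{0,\pm1\}^{n\times n}$ with the following properties.
\begin{enumerate}
\item[(a)] Every row and every column has at most $2\theta n$ nonzero entries.
\item[(b)] If $\|v\|_1\le1$ and $J\subset[n]$ has $|J|\le2m$, then
\[
\tfrac1n\|Hv\|_1\ge\rho\left(\tfrac13\|v_J\|_1-\tfrac1{100}\right).
\]
\item[(c)] A uniform $y\in\{\pm1\}^n$ is \emph{balanced} with probability at least $0.999$. This means that, for every $v$ with $\|v\|_1\le1$, at least $n/4$ indices $k$ satisfy $y_k(H^\top v)_k\le\rho/300$.
\end{enumerate}
\end{lemma}

We apply the lemma with $n=\lfloor A/2\rfloor$ and
\[
\sigma=\frac{20\epsilon}{L},\qquad
\theta=\frac1{320L},\qquad
m=\left\lfloor\frac{\theta L^2}{(40\sigma)^2}\right\rfloor.
\]
Its hypotheses hold when $\epsilon\le c$ and $A/\log A\ge CT^3/\epsilon^2$. In that case $m=\Theta(T^3/\epsilon^2)$, $m\ge10^5$, and
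\begin{equation}\label{eq:rho}
40\sigma\le L\rho\le60\sigma.
\end{equation}

Call the agents Alice and Bob. Relabel their actions as $\pm1,\dots,\pm n$, treating a spare action as a copy of $+1$. For signed actions put $H(a,b)=\operatorname{sgn}(ab)H_{|a|,|b|}$.

\smallskip
\noindent\textbf{Transitions.}
Step 1 leads to a uniformly random live state. At a cell, the pair $(a,b)$ leads to $\oplus$ if $H(a,b)=1$, to $\ominus$ if $H(a,b)=-1$, and otherwise to a uniformly random live state.

\smallskip
\noindent\textbf{Rewards.}
In each payout step, Alice earns $1$ in $\oplus$, $0$ in $\ominus$ and $1/2$ elsewhere. Bob earns one minus her reward. Each cell $u$ has a sign vector $y_u\in\{\pm1\}^n$ and a set $I_u\subset[n]$ of at most $m$ indices. Suppose Bob plays $b$ at $u$, and let $k=|b|$. Alice earns the bonus $\sigma$ if $\operatorname{sgn}b\ne y_{u,k}$. Bob earns the bonus $\sigma$ if $\operatorname{sgn}b=y_{u,k}$ and $k\in I_u$.

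Thus Alice's reward depends only on the signs. Bob's reward depends only on the sets $I_u$ and the signs inside them.

\subsection{Theoretical Results}

\begin{theorem}[Two agents]\label{thm:two}
If $N=2$, $\epsilon\le c$ and $A/\log A\ge CT^3/\epsilon^2$, then
\[
K^\star\ge\frac{cST^3}{\epsilon^2\log A}.
\]
\end{theorem}

\textit{Proof sketch:}
To deny Alice her bonus, Bob must concentrate on indices whose signs he knows. If these are few, Alice exploits him by (b). To offset Bob's bonus, Alice must hurt every index in $I_u$. By (c), she cannot do so without learning much about $I_u$. A short learning history thus leaves both agents with good deviations at most cells. Appendix~\ref{app:two} gives the full proof.\done

\section{Upper Bounds}\label{sec:upper}

\subsection{Protocol Description}

The agents ignore the real state and use each real step as a \emph{slot} in which they learn the sum of their actions. An agent \emph{announces} an action by playing it while the others play $0$.

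They process the pairs $(t,s)$ backward in $t$, starting from $\overline V_{T+1,i}=0$. At $(t,s)$ they simulate the one-step game
\[
Q_i(\bm a)=r_i^t(s,a_i,d_{-i})+\E_{s'\sim p^t(\cdot\mid s,\bm a)}\overline V_{t+1,i}(s').
\]
The simulation yields a list of joint actions. For each entry $\bm a$, agent $i$ knows $a_i$ and $Q_i(\cdot,\bm a_{-i})$. With $\mu$ uniform on the list, the agent sets
\begin{equation}\label{eq:backward}
\begin{aligned}
e_{t,i}(s)&=\Big[\max_b\E_\mu\big(Q_i(b,\bm a_{-i})-Q_i(\bm a)\big)\Big]^+,\\
\overline V_{t,i}(s)&=\E_\mu Q_i+e_{t,i}(s).
\end{aligned}
\end{equation}
At $(t,s)$, the output policy plays an entry selected by a fresh shared index.

We use two simulations. The first runs exponential weights, and its analysis adapts the variance argument of Li et al.~\cite{li}. For a general kernel it spends $N$ slots on every round.

The second pays for $O(N)$ announcements only once per pair $(t,s)$. It smooths the aggregate with random perturbations, as in~\cite{peretz}, and finds a myopic default profile by a one-dimensional search, as in~\cite{kearns}. In each later round only a few agents leave the default. They are chosen by weights on deviations, in the spirit of~\cite{hartschmeidler}. A few are enough because few agents can be pivotal for the next state, a principle familiar from~\cite{alnajjar}.

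\subsection{Sample Complexity}

\begin{theorem}[Upper bounds]\label{thm:upper}
With a known kernel, the following hold.
\begin{enumerate}
\item[(i)] If the kernel is aggregate-determined, or if joint actions are observed, then $O(ST^3\iota/\epsilon^2)$ episodes suffice. In general, $K^\star=O(NST^3\iota/\epsilon^2)$.
\item[(ii)] If $N\ge CT^8\iota^3/\epsilon^4$, then $K^\star=O(SN)$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:upper} contains the proof. We also have $K^\star=\widetilde O(SAT^5/\epsilon^2)$ by~\cite[Thm.~III.5]{huang} or~\cite{jin}. Together with the lower bounds, this gives the following rates.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:two}, $K^\star=\widetilde\Theta(ST^3/\epsilon^2)$. Under the assumptions of Theorems~\ref{thm:many} and~\ref{thm:upper}(ii), $K^\star=\widetilde\Theta(SN)$ whenever $N\le AT^3/\epsilon^2$, and for fixed $T$,
\[
K^\star=\widetilde\Theta\big(S\min\{N,A/\epsilon^2\}\big).
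\]
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

Knowledge of the dynamics does not remove the factor $A$ from equilibrium learning under aggregate feedback. For a fixed horizon and about $A/\epsilon^2$ agents or more, the kernel and the aggregate together give no polynomial worst-case gain over bandit feedback. When the kernel is known and aggregate-determined, the factor $A$ disappears, and $ST^3/\epsilon^2$ is optimal among bounds logarithmic in $A$. Two gaps remain. We do not determine $K^\star$ for intermediate $N$ below $T^8/\epsilon^4$. For very large $N$, our bounds place the exponent of $T$ only between $3$ and $5$.

\begin{thebibliography}{99}
\bibitem{jin} C. Jin, Q. Liu, Y. Wang, and T. Yu, ``V-learning: A simple, efficient, decentralized algorithm for multiagent RL,'' arXiv:2110.14555, 2021.
\bibitem{song} Z. Song, S. Mei, and Y. Bai, ``When can we learn general-sum Markov games with a large number of players sample-efficiently?'' in \emph{ICLR}, 2022.
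\bibitem{mao} W. Mao, L. Yang, K. Zhang, and T. Ba\c{s}ar, ``On improving model-free algorithms for decentralized multi-agent reinforcement learning,'' in \emph{ICML}, 2022.
\bibitem{huang} S. Huang, Y. Mu, G. Chen, and Q. Jia, ``Exploiting aggregate feedback for decentralized equilibrium learning in Markov games,'' arXiv:2611.22762, 2026.
\bibitem{huang0} S. Huang, Y. Mu, and G. Chen, ``Decentralized MARL for coarse correlated equilibrium in aggregative Markov games,'' arXiv:2603.27575, 2026.
\bibitem{domingues} O. D. Domingues, P. M\'enard, E. Kaufmann, and M. Valko, ``Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited,'' in \emph{ALT}, 2021.
\bibitem{conitzer} V. Conitzer and T. Sandholm, ``Communication complexity as a lower bound for learning in games,'' in \emph{ICML}, 2004.
\bibitem{hartmansour} S. Hart and Y. Mansour, ``How long to equilibrium? The communication complexity of uncoupled equilibrium procedures,'' \emph{Games Econ. Behav.}, vol.~69, 2010.
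\bibitem{ganor} A. Ganor and Karthik C. S., ``Communication complexity of correlated equilibrium in two-player games,'' arXiv:1704.01104, 2017.
\bibitem{ko} Y. K. Ko and A. Schvartzman, ``Bounds for the communication complexity of two-player approximate correlated equilibria,'' \emph{ECCC}, 2017.
\bibitem{klein} P. Klein and N. E. Young, ``On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms,'' \emph{SIAM J. Comput.}, vol.~44, 2015.
\bibitem{soleymani} A. Soleymani, P. Jaillet, G. Farina, and A. Rafiey, ``Settling the support complexity of correlated equilibria,'' arXiv:2611.20362, 2026.
\bibitem{maofast} W. Mao, H. Qiu, C. Wang, H. Franke, Z. Kalbarczyk, and T. Ba\c{s}ar, ``$\widetilde O(T^{-1})$ convergence to (coarse) correlated equilibria in full-information general-sum Markov games,'' arXiv:2403.07890, 2024.
\bibitem{chor} B. Chor and O. Goldreich, ``Unbiased bits from sources of weak randomness and probabilistic communication complexity,'' \emph{SIAM J. Comput.}, vol.~17, 1988.
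\bibitem{li} G. Li, Y. Chi, Y. Wei, and Y. Chen, ``Minimax-optimal multi-agent RL in Markov games with a generative model,'' in \emph{NeurIPS}, 2022.
\bibitem{peretz} R. Peretz, A. Schreiber, and E. Schulte-Geers, ``The Lipschitz constant of perturbed anonymous games,'' arXiv:2004.14741, 2020.
\bibitem{kearns} M. Kearns and Y. Mansour, ``Efficient Nash computation in large population games with bounded influence,'' in \emph{UAI}, 2002.
\bibitem{hartschmeidler} S. Hart and D. Schmeidler, ``Existence of correlated equilibria,'' \emph{Math. Oper. Res.}, vol.~14, 1989.
\bibitem{alnajjar} N. I. Al-Najjar and R. Smorodinsky, ``Pivotal players and the characterization of influence,'' \emph{J. Econ. Theory}, vol.~92, 2000.
\bibitem{gpw} M. G\"o\"os, T. Pitassi, and T. Watson, ``Query-to-communication lifting for BPP,'' in \emph{FOCS}, 2017.
\bibitem{ssbd} S. Shalev-Shwartz and S. Ben-David, \emph{Understanding Machine Learning}. Cambridge Univ. Press, 2014.
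\end{thebibliography}

\appendices

\section{Proofs for Section~\ref{sec:many}}\label{app:many}

\subsection{Proof of Lemma~\ref{lem:color}}

Choose the values of $f$ independently and uniformly. By Chernoff's bound, a given value has density above $1.2/A$ on a given $M\times M$ product set with probability at most $\exp(-M^2/(75A))=e^{-8nM/3}$. There are at most $A2^{2nM}$ choices of value and set, so some $f$ avoids all these events. Each admissible $\alpha$ or $\beta$ is pointwise at most a mixture of uniform distributions on $M$-element sets. The claim follows by bilinearity.\done

\subsection{Proof of Proposition~\ref{prop:dp}}

Let $\nu$ be the uniform law of $(X,Y)$. A \emph{rectangle} is a product set $R=R_X\times R_Y$ of inputs. Separating likely values from the rest, as we do in Steps 1 and 2, is a device familiar from lifting theorems~\cite{gpw}.

\textbf{Step 1: Guessing on a rectangle.}
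Fix a nonempty rectangle $R$ and a vector of guesses. Let $G$ be the set of inputs on which at least $0.9U$ of these guesses are right. We claim that
\begin{equation}\label{eq:rect}
\nu(R\cap G)\le0.92^U\nu(R)+2^{U+1-nU/40}.
\end{equation}
Order the cells. Call $u$ \emph{predictable} for $X\in R_X$ if, under the uniform law on $R_X$, the value $X_u$ has conditional probability above $1/M$ given $X_{<u}$. Use the same term for $Y$.

Given a prefix, fewer than $M$ values are predictable. Hence at most $M^k2^{n(U-k)}$ strings have a given set of $k$ predictable cells. By~\eqref{eq:size}, the inputs in $R$ for which $X$ or $Y$ has at least $U/20$ predictable cells have $\nu$-measure at most $2\cdot2^U2^{-nU/40}$.

Let $Z$ count the cells that are guessed right and are predictable for neither string. On the rest of $R\cap G$ we have $Z\ge0.8U$. Under the uniform law on $R$, the words $X_u$ and $Y_u$ are independent given both prefixes. By Lemma~\ref{lem:color}, cell $u$ is therefore counted with conditional probability at most $1.2/A\le0.6$. Thus $\E2^Z\le1.6^U$, and
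\[
\Pr[Z\ge0.8U]\le(1.6\cdot2^{-0.8})^U\le0.92^U.
\]
This proves~\eqref{eq:rect}.

\textbf{Step 2: Enriching the transcript.}
We add messages that the original protocol ignores. Every message, old or new, will be a function of one party's input and the preceding transcript. The inputs consistent with the messages in a transcript $\tau$ therefore form a rectangle $R_\tau$.

Before a call with current transcript $\tau$, say that a word is \emph{heavy} for Alice if she would choose it on more than a $1/M$ fraction of her side of $R_\tau$. Define heavy words for Bob likewise. Each party reports the rank of its word among its heavy words, or reports that the word is not heavy. Each report has at most $M$ possible values. Write $h=\mathbf1\{f(x,y)=a\}$.
\begin{itemize}
\item If $x$ is heavy, Bob reports $h$. If only $y$ is heavy, Alice reports $h$.
\item If neither is heavy, the call is \emph{blind}. A blind call with $h=1$ is \emph{exposed} with probability $\Delta^2$, independently of its sign. On exposure, $x$ and $y$ are appended as messages.
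\end{itemize}
Given the input, the outcomes of a blind call have probabilities
\begin{align}
\text{not exposed, sign }\xi:&\quad(1-\Delta^2h)(1+\Delta h\xi)/2,\label{eq:hidden}\\
\text{exposed, sign }\xi:&\quad\Delta^2h\,(1+\Delta\xi)/2.\notag
\end{align}

\textbf{Step 3: Change of measure.}
Let $P$ be the law of the input and the enriched transcript. It is the product of $\nu$, the indicator of $R_\tau$, and the outcome probabilities of the calls. Define a measure $Q$ by the same product, with~\eqref{eq:hidden} replaced by $1/2$. Its total mass may exceed one.

At a blind call, the sum over outcomes of the squared $P$-factor divided by the $Q$-factor is
\[
(1-\Delta^2h)^2(1+\Delta^2h)+\Delta^2h\le1.
\]
At every other call this sum equals one. Summing backward over the calls gives $\sum P^2/Q\le1$. Let $\mathcal E$ be the event that at least $0.9U$ guesses are right. By Cauchy--Schwarz,
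\begin{equation}\label{eq:cs}
P(\mathcal E)^2\le Q(\mathcal E).
\end{equation}

Every $Q$-factor is determined by the transcript, because it involves $h$ only when $h$ was reported or the call was exposed. Hence, for every full or partial transcript, there is a weight $w(\tau)$ with
\begin{equation}\label{eq:product}
Q(X,Y,\tau)=w(\tau)\,\nu(X,Y)\,\mathbf1\{(X,Y)\in R_\tau\}.
\end{equation}

\textbf{Step 4: Bounding $Q(\mathcal E)$.}
Let $J$ count the exposures. By Lemma~\ref{lem:color}, the next call is blind with $h=1$ on at most a $1.2/A$ fraction of $R_\tau$. By~\eqref{eq:product}, each call thus multiplies $\sum Qe^J$ by at most $1+1.2e\Delta^2/A$. The original messages leave this sum unchanged. By~\eqref{eq:budget},
\[
\textstyle\sum Qe^J\le\exp(1.2eK\Delta^2/A)\le e^{\gamma U/2}.
\]
So $Q$ has total mass at most $e^{\gamma U/2}$, and $Q(J>\gamma U)\le e^{-\gamma U/2}$.

Now consider transcripts with $J\le\gamma U$. There are $2^B$ choices of original messages, at most $(2M^2)^K$ choices of reports, at most $2^K$ exposure patterns, and at most $2^{2\gamma nU}$ choices of exposed words. For each combined choice, the weights $w(\tau)$ sum to at most one over the signs. Therefore
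\[
\sum_{\tau:J\le\gamma U}w(\tau)\le2^{3\gamma nU}=2^{nU/80}.
\]
Multiply~\eqref{eq:rect} for $R_\tau$ by $w(\tau)$ and sum over these transcripts. This yields
\[
Q(\mathcal E)\le e^{-\gamma U/2}+0.92^Ue^{\gamma U/2}+2^{U+1-nU/80}.
\]
The proposition follows from $n\ge160$ and~\eqref{eq:cs}.\done

\subsection{Proof of Theorem~\ref{thm:many}}

Take $\epsilon\le1/3200$ and $U\ge1000$. Write $a_u^\star=f(X_u,Y_u)$.

\textbf{Step 1: An equilibrium yields guesses.}
Suppose the output is an $\epsilon$-CCE. Given $z$, run its rules for $L$ steps as if the game stayed in the start state. This \emph{rehearsal} determines, for every cell $u$, the joint action that would be played on entering $u$. Let $\hat a_u$ be the receiver's component. Probabilities in this step are over $z$ and the uniform cell $u$.

A sender can secure its maximum reward of $1$, whatever the others do. It therefore plays a wrong action at the cell with probability at most $\epsilon$. Let $F$ be the event that some team's word is decoded incorrectly. This requires more than $n_0/8$ errors in that team, so Markov's inequality gives $\Pr[F]\le16\epsilon$.

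Let the receiver deviate by playing $0$ while waiting and $a_u^\star$ at cell $u$. Couple the two runs using the same $z$ and $u$. A hit is worth $\Delta L/2=100\epsilon$. If the receiver's rule prescribes a nonzero action while waiting, the deviation gains at least $1-100\epsilon\ge100\epsilon$. Otherwise both runs reach $u$ with the same public history, so the senders act identically there. In both cases the conditional expected gain is at least
\[
100\epsilon\,\big(\mathbf1\{\hat a_u\ne a_u^\star\}-2\cdot\mathbf1_F\big).
\]
The CCE condition now gives $\Pr[\hat a_u\ne a_u^\star]\le0.01+32\epsilon\le0.02$. By Markov's inequality, with probability at least $0.8$ over $z$, at least $0.9U$ of the guesses $\hat a_u$ are right.

\textbf{Step 2: Two-party simulation.}
Run a protocol with $K=K^\star$ on a uniformly random instance. Alice simulates the first team and Bob the second. At each step of learning and of the rehearsal, each sends the sum of their team's actions. The remaining agents' actions, including the guesses $\hat a_u$, depend only on the seeds and the public history. The transition out of the cell in each learning episode is one oracle call. The simulation thus uses $K$ calls and, after padding,
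\[
B=2(K+1)T\lceil\log_2(NA)\rceil
\]
bits. Padding also makes the schedule fixed, at the cost of at most doubling $B$.

The simulation succeeds with probability at least $0.8\cdot2/3>1/2$. By averaging, we may fix $\omega$, $z$ and the $K$ entered cells and keep this probability. For $U\ge1000$, the bound in Proposition~\ref{prop:dp} is below $1/2$, so one inequality in~\eqref{eq:budget} fails. If the first fails, then $(K+1)T\log(NA)=\Omega(NST)$. If the second fails, then $K\epsilon^2/T^2=\Omega(AST)$.\done

\section{Proofs for Section~\ref{sec:two}}\label{app:two}

We use symmetrization and the contraction inequality~\cite[Ch.~26]{ssbd}. The latter states that
\[
\E\sup_{g\in\mathcal G}\sum_k\varepsilon_k\phi(g_k)\le\lambda\,\E\sup_{g\in\mathcal G}\sum_k\varepsilon_kg_k
\]
for independent uniform signs $\varepsilon_k$, a bounded set $\mathcal G\subset\mathbb R^n$ and a $\lambda$-Lipschitz function $\phi$.

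\subsection{Proof of Lemma~\ref{lem:matrix}}

Let the entries be independent, taking each of the values $\pm1$ with probability $\theta/2$ and the value $0$ otherwise. Since $\theta n\ge C\log n$, Chernoff's bound gives (a) with probability at least $3/4$.

For (b), enlarge $J$ to size $2m$, and let $H_j$ denote row $j$. The function $v\mapsto\E|\langle H_1,v\rangle|$ is convex and invariant under sign changes and permutations of the coordinates. Averaging over these symmetries gives
\[
\E|\langle H_1,v\rangle|\ge\frac{\|v_J\|_1}{2m}\E|\Sigma|,\qquad \Sigma=\sum_{k\in J}H_{1k}.
\]
With $\lambda=2m\theta\ge1$, we have $\E\Sigma^2=\lambda$ and $\E\Sigma^4\le\lambda+3\lambda^2\le4\lambda^2$. H\"older's inequality yields $\E|\Sigma|\ge\sqrt\lambda/2$. Hence $\E|\langle H_1,v\rangle|\ge\rho\|v_J\|_1/3$.

Next, let
\[
D=\sup_{\|v\|_1\le1}\Big(\E|\langle H_1,v\rangle|-\tfrac1n\|Hv\|_1\Big)\ge0.
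\]
Symmetrization, contraction and Bernstein's inequality give
\[
\E D\le\frac2n\E\Big\|\sum_j\varepsilon_jH_j\Big\|_\infty
=O\Big(\sqrt{\theta\log n/n}\Big).
\]
For large $C$ this is at most $\rho/400$, so (b) holds with probability at least $3/4$. Fix a matrix satisfying (a) and (b).

For (c), let $\phi(x)$ be $300x/\rho$ clipped to $[-1,1]$, and put
\[
\Psi(y)=\sup_{\|v\|_1\le1}\frac1n\sum_ky_k\phi\big((H^\top v)_k\big)\ge0.
\]
Since $\phi$ is odd, an unbalanced $y$ has $\Psi(y)>3/4-1/4=1/2$. Contraction, (a) and the sub-Gaussian maximal inequality give
\[
\E\Psi\le\frac{300}{\rho n}\E\|Hy\|_\infty\le600\sqrt{\frac{m\log(2n)}n}.
\]
For large $C$, Markov's inequality proves (c).\done

\subsection{Proof of Theorem~\ref{thm:two}}

Draw each $y_u$ uniformly, and let $I_u$ consist of $m$ uniform draws from $[n]$. All these draws are independent. Suppose that
\begin{equation}\label{eq:short}
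KT\log(6A)\le mU/16000.
\end{equation}
We show that every $K$-episode protocol fails with probability above $1/3$. The theorem follows because $mU=\Theta(ST^4/\epsilon^2)$.

Fix $\omega$ and the uniform draws of live states used during learning. Each step then adds to the public history an aggregate and one of three outcomes. So the learning history lies in a fixed set of at most $(6A)^{KT}$ strings. In Steps 2 and 3 we fix a string $\tau$ in this set and feed it to the output rules. We do not condition on $\tau$ being the true history.

\textbf{Step 1: Values of Markov deviations.}
Define Alice's \emph{yield} at a cell as the expectation of her bonus plus $\frac L2H(a,b)$, conditional on reaching that cell. Define Bob's yield with his bonus and $-\frac L2H(a,b)$. An agent's value is
\[
\frac L2+\sum_u\Pr[\text{reach }u]\cdot(\text{yield at }u).
\]
Both deviations below have absorption probability at most $16\theta=1/(20L)$ at every cell. Each cell is then reached with probability at least $0.95/(S-3)$.

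We define the deviations forward in time. Once the deviator's play at earlier steps is fixed, the opponent's action has a well-defined law conditional on reaching $u$. The deviator's action at $u$ is drawn independently of it.

\textbf{Step 2: Alice's deviation.}
Condition on all sets $I_u$ and the signs inside them. This fixes Bob's rule. Let $\beta$ be the law of his action at $u$, and set $v_k=\beta(k)-\beta(-k)$. Alice draws $j\in[n]$ uniformly and plays it with the sign of $(Hv)_j$, breaking ties by $+$. By (a), the absorption probability is at most $2\theta$. Her yield is
\begin{equation}\label{eq:yield}
\frac\sigma2\big(1-\langle v,y_u\rangle\big)+\frac L{2n}\|Hv\|_1,
\end{equation}
and both terms are nonnegative. Neither this deviation nor the vectors $v$ depend on the remaining signs.

Let $J$ consist of $I_u$ and the indices of the $m$ largest entries of $|v|$. Then $\sum_{k\notin J}v_k^2\le1/m$. Call $u$ \emph{bad for Alice} if $\sum_{k\notin J}v_ky_{u,k}>0.1$. These events are independent across cells. By Hoeffding's inequality, each has probability at most $e^{-m/200}$.

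Suppose $u$ is not bad. If $\|v_J\|_1\le0.1$, the first term of~\eqref{eq:yield} is at least $0.4\sigma$. Otherwise, (b) and~\eqref{eq:rho} show that the second term is at least $20\sigma(\frac1{30}-\frac1{100})>0.4\sigma$.

\textbf{Step 3: Bob's deviation.}
Condition instead on all signs. This fixes Alice's rule. Let $\alpha$ be the law of her action at $u$, and set $v_j=\alpha(j)-\alpha(-j)$. Call an index $k$ \emph{safe} if
\[
y_{u,k}(H^\top v)_k\le\frac\rho{300},\quad
\sum_j\big(\alpha(j)+\alpha(-j)\big)|H_{jk}|\le16\theta.
\]
By (a) and Markov's inequality, the second condition fails for at most $n/8$ indices. So if $y_u$ is balanced, at least $n/8$ indices are safe.

If $I_u$ contains a safe index, Bob plays the least such index $k$ with sign $y_{u,k}$. By~\eqref{eq:rho}, his yield is at least $\sigma-L\rho/600\ge0.9\sigma$. Otherwise he plays a uniform signed action. This has nonnegative yield and absorption probability at most $2\theta$.

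Call $u$ \emph{bad for Bob} if $y_u$ is balanced but $I_u$ contains no safe index. The law $\alpha$ depends on the sets $I_{u'}$ only at earlier steps. Reveal these sets one at a time in order of step. Each cell is then bad with conditional probability at most $(7/8)^m\le e^{-m/200}$.

\textbf{Step 4: Combining the deviations.}
For each agent and each $\tau$, the probability of at least $U/40$ bad cells is at most $2^Ue^{-mU/8000}$. By~\eqref{eq:short} and $m\ge10^5$, the union of these events over both agents and all $\tau$ has probability at most $0.1$. By (c) and Markov's inequality, more than $U/40$ cells are unbalanced with probability at most $0.04$.

Outside these events, take $\tau$ to be the true history. All yields are nonnegative. Alice's yield is at least $0.4\sigma$ on at least $0.95U$ cells, and Bob's is at least $0.9\sigma$ on at least $0.95U$ cells. The two deviation values therefore sum to at least
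\[
L+0.95^2\cdot1.3\,\sigma L>L+\sigma L+2\epsilon.
\]
The two bonuses are never paid together, so the values of any policy sum to at most $L+\sigma L$. Hence some agent gains more than $\epsilon$ by deviating. This happens with probability at least $0.86$.\done

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

Backward induction in~\eqref{eq:backward} gives $0\le\overline V_{t,i}\le T-t+1$ and $0\le Q_i\le T$. It also shows that $\overline V_{t,i}$ bounds the value of every deviation, since the deviator's action is independent of the fresh index. Unrolling~\eqref{eq:backward} along $\bar{\bm\pi}$ shows that agent $i$ can gain at most
\begin{equation}\label{eq:gap}
\overline V_{1,i}(s^1)-V_{1,i}^{\bar{\bm\pi}}(s^1)
=\E_{\bar{\bm\pi}}\sum_{t=1}^Te_{t,i}(s^t)=:\Gamma_i\le T.
\end{equation}
Here $V_{1,i}^{\bar{\bm\pi}}(s^1)$ is its value under $\bar{\bm\pi}$.

\subsection{Proof of Theorem~\ref{thm:upper}(i)}

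\textbf{Step 1: Simulation.}
Put $\eta=\epsilon/(30T^2)$ and $n=\lceil60T^3\iota/\epsilon^2\rceil$. In round $k\le n$ at $(t,s)$, each agent $i$ independently draws $a_i^k=b$ with probability proportional to $\exp(\eta\sum_{j<k}Q_i(b,\bm a_{-i}^j))$. One slot reveals $Q_i(\cdot,\bm a_{-i}^k)$ to every agent $i$ if the kernel is aggregate-determined or joint actions are observed. Otherwise $N$ announcements do so. The total is $Sn$ or $NSn$ episodes, respectively.

\textbf{Step 2: Regret in terms of variance.}
Fix $i$ and $v\in\{0,\dots,T\}$. Let $Y_k=Q_i(\bm a^k)$ and
\[
Z_k=\frac1A\sum_be^{\eta\sum_{j\le k}(Q_i(b,\bm a_{-i}^j)-v)}\prod_{j\le k}\big(2-e^{\eta(Y_j-v)}\big).
\]
Condition on the past and on $\bm a_{-i}^k$, and let $q$ be the conditional mean of $e^{\eta(Y_k-v)}$. Then $Z_k/Z_{k-1}$ has conditional mean $q(2-q)\le1$. So $Z_k$ is a positive supermartingale with $Z_0=1$. With probability at least $2/3$, we have $Z_n\le6NST^2$ for all $i,t,s,v$.

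Take logarithms and use $-\log(2-e^x)\le x+3x^2$ for $|x|\le1/4$. Choosing $v$ nearest to $\E_\mu Q_i$ gives
\[
e_{t,i}(s)\le3\eta\,(\operatorname{Var}_\mu Q_i+1)+\iota/(\eta n).
\]

\textbf{Step 3: Total variance.}
Jensen's inequality gives $\E_\mu Q_i^2\le\E\,\overline V_{t+1,i}(s')^2+2T$, where $s'$ is the next state under $\mu$. Also, $(\E_\mu Q_i)^2\ge\overline V_{t,i}(s)^2-2Te_{t,i}(s)$. The squares telescope along $\bar{\bm\pi}$, so the expected sum of the variances is at most $2T^2+2T\Gamma_i\le4T^2$. By~\eqref{eq:gap},
\[
\Gamma_i\le15\eta T^2+T\iota/(\eta n)\le\epsilon.
\]
\done

\subsection{Proof of Theorem~\ref{thm:upper}(ii)}

Let $\delta=c'\epsilon/T$ for a small absolute constant $c'$, and put
\[
m=\lceil T^2\iota/\delta^2\rceil,\qquad
\ell=\lceil\delta N/T\rceil,\qquad
\eta=\delta/T^2.
\]
The hypothesis gives $N\ge m^2\iota$. Hence $\ell\ge m/\delta\ge\delta^{-2}$ and $T\ell/N\le2\delta$. By~\eqref{eq:gap}, it suffices to make every $e_{t,i}(s)$ at most $O(\delta)$, with a constant independent of $c'$. Fix $(t,s)$.

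\textbf{Step 1: Default profile.}
Let $\zeta$ be uniform on $\{0,\dots,\ell(A-1)\}$. Extend the rewards by zero to infeasible aggregates, and set $\bar r_i(b,w)=\E\,r_i^t(s,b,w+\zeta)$ for integers $w$. Then
\begin{equation}\label{eq:lip}
|\bar r_i(b,w)-\bar r_i(b,w')|\le\frac{|w-w'|}{\ell(A-1)}.
\end{equation}
Let $x_i(w)$ maximize $\bar r_i(\cdot,w)$, and put $\Phi(w)=(1-\ell/N)\sum_ix_i(w)$. One slot evaluates $\Phi$, and its values lie in $[0,(N-\ell)(A-1)]$. Bisection on this interval finds, in $O(\iota)$ slots, an integer $w$ with $\Phi(w)\ge w$ and $\Phi(w+1)\le w+1$.

All agents announce $x_i(w)$ and $x_i(w+1)$. Switch them one at a time from the first action to the second, and stop as soon as the scaled sum is at most $w+1$. The resulting public profile $\bm x$ satisfies
\begin{equation}\label{eq:default}
\begin{gathered}
\Big|(1-\ell/N)\textstyle\sum_ix_i-w\Big|\le A-1,\\
\bar r_i(x_i,w)\ge\max_b\bar r_i(b,w)-2/\ell\quad\text{for all }i.
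\end{gathered}
\end{equation}

\textbf{Step 2: Sparse rounds.}
Agent $i$ keeps weights $\lambda_i(b)$, initially $1/(NA)$. Let $\Lambda_i=\sum_b\lambda_i(b)$ and $\Lambda=\sum_i\Lambda_i$. Each of $m$ rounds proceeds as follows.
\begin{enumerate}
\item Each agent rounds $\Lambda_i$ up to a power of two. The agents compute the sum $\widehat\Lambda\in[\Lambda,2\Lambda]$ of the rounded values.
\item Independently, agent $i$ draws $b_i\sim\lambda_i/\Lambda_i$ and becomes \emph{active} with probability $q_i=\min\{1,m\Lambda_i/\widehat\Lambda\}$. Active agents take $b_i$ and announce it. The others take $x_i$.
\item The shared seed selects a uniform set $R$ of $\ell$ agents and a fresh $\zeta$. The actions of $R$ are overwritten by a publicly fixed profile with sum $\zeta$. The resulting joint action $\bm a$ is public and is added to the list.
\item Each $\lambda_i(b)$ is multiplied by $1+\eta g_i(b)$, where $g_i(b)=Q_i(b,\bm a_{-i})-Q_i(\bm a)$.
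\end{enumerate}

Each $\Lambda_i$ changes by at most a factor of two per round. Its rounded value therefore lies in a known set of size $O(m)$, and one slot per value counts the agents holding it. At most $m$ agents are active in expectation. Counting them on a binary tree locates each in $O(\log N)$ slots. The pair $(t,s)$ thus uses $2N+O(m^2\iota)=O(N)$ slots in expectation.

\textbf{Step 3: Weighted regret.}
We claim that, conditional on the past,
\begin{equation}\label{eq:weighted}
\E\sum_{i,b}\lambda_i(b)g_i(b)\le O(\delta)\Lambda.
\end{equation}
Let $\bm a^{(i)}$ be the joint action generated from the same randomness with agent $i$ forced to be active. It equals $(b_i,\bm a_{-i})$ unless $i\in R$. Hence
\[
\sum_b\frac{\lambda_i(b)}{\Lambda_i}\E g_i(b)\le\E\big[Q_i(\bm a^{(i)})-Q_i(\bm a)\big]+2\delta.
\]
The expectation on the right vanishes if $q_i=1$. For the other agents we treat rewards and continuation values separately.

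The two joint actions differ only if $i$ is inactive and outside $R$. In that case $d_{-i}=D+\zeta$, where $D=\sum_{j\notin R\cup\{i\}}a_j$. The variable $\zeta$ is independent of $D$, $R$, $b_i$ and the activations. The variance bound for sampling without replacement and~\eqref{eq:default} give
\[
\E|D-w|\le(A-1)(\sqrt\ell+m+2).
\]
By~\eqref{eq:lip} and~\eqref{eq:default}, the expected reward difference is at most $2/\ell+2(\sqrt\ell+m+2)/\ell=O(\delta)$.

Now let $s'\sim p^t(\cdot\mid s,\bm a)$ have marginal law $P$. Let $P_i$ be its law given that $i$ is active, and let $\kappa_i$ be the total variation distance between $P_i$ and $P$. The expected difference in continuation values is at most $T\kappa_i$. The activation indicators $\chi_i$ are independent, so their mutual informations with $s'$ sum to at most the entropy of $s'$. With Pinsker's inequality,
\[
2\sum_iq_i\kappa_i^2\le\sum_iq_i\mathrm{KL}(P_i\|P)\le\sum_iI(\chi_i;s')\le\log S.
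\]
If $q_i<1$, then $\Lambda_i\le2q_i\Lambda/m$. Cauchy--Schwarz therefore gives
\[
T\sum_{i:q_i<1}\Lambda_i\kappa_i\le T\Lambda\sqrt{\log S/m}\le\delta\Lambda.
\]
This proves~\eqref{eq:weighted}.

\textbf{Step 4: Equilibrium guarantee.}
By~\eqref{eq:weighted} and Markov's inequality, the final total weight is at most $6STe^{O(\eta\delta m)}$ with probability at least $1-1/(6ST)$. Every individual weight obeys the same bound. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain, for all $i$,
\[
e_{t,i}(s)\le O(\delta)+\eta T^2+\frac{\log(6STNA)}{\eta m}=O(\delta).
\]
This holds at all pairs $(t,s)$ with probability at least $5/6$. The expected total number of slots is $O(STN)$. Stopping at six times this bound adds at most $1/6$ to the failure probability. Each episode supplies $T$ slots, so $O(SN)$ episodes suffice.\done

\end{document}
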